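\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\clA}{\mathcal A}
\newcommand{\clC}{\mathcal C}
\newcommand{\clF}{\mathcal F}
\newcommand{\clG}{\mathcal G}
\newcommand{\clJ}{\mathcal J}
\newcommand{\clK}{\mathcal K}
\newcommand{\clL}{\mathcal L}
\newcommand{\clM}{\mathcal M}
\newcommand{\clN}{\mathcal N}
\newcommand{\clR}{\mathcal R}
\newcommand{\clV}{\mathcal V}
\newcommand{\clY}{\mathcal Y}
\newcommand{\bbR}{\mathbb R}
\newcommand{\fkS}{\mathfrak S}
\newcommand{\bfA}{\mathbf A}
\newcommand{\bfH}{\mathbf H}
\newcommand{\bfS}{\mathbf S}
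\newcommand{\bfe}{\mathbf e}
\newcommand{\bfy}{\mathbf y}
\newcommand{\Id}{\mathbf 1}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[One memoryless feedback for a family of tracking problems]{When one memoryless feedback is nearly optimal for a compact family of parabolic tracking problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear-quadratic tracking problems are considered for parabolic equations whose coefficients range over a compact set of arbitrary size. The actuators are indicator functions of finitely many sets, each having a smooth piece of boundary of its own near which the coefficients are smooth. It is shown that one time-dependent affine function of the current state, independent of the coefficients, comes arbitrarily close to the optimal cost of every member of the family, provided that no two impulse responses differ by a nonconstant exponential factor. The control cost is included, and the result is uniform on bounded sets of initial states. The condition is necessary if the running cost observes an actuator. It holds for arbitrary uncertainty in diffusion and convection if the reaction is known. In finite dimensions, by contrast, the conclusion holds only if all the optimal feedbacks coincide. The proof uses high spatial frequencies at the edges of the actuators as memory. The state is measured exactly, and no bound on the gains is obtained.
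\end{abstract}

\maketitle

\section{Introduction}

We consider, in the state space $H=L^2(D)$ with $D\subset\bbR^d$, the parabolic control systems
\begin{equation}\label{eq:sys}
\dot y=\clA_\sigma y+Bu,\qquad y(0)=y_\circ,
\end{equation}
where
\[
\clA_\sigma y=\nabla\cdot(a_\sigma\nabla y)-b_\sigma\cdot\nabla y-c_\sigma y,
\qquad Bu=\sum_{i=1}^m u_i1_{O_i},
\]
and $1_{O_i}$ is the indicator function of an open set $O_i\subset D$. All that is known about $\sigma$ is that it belongs to a compact set $\fkS$. The state should follow a target $g\in\clC([0,T];H)$, with performance measured by
\begin{equation}\label{eq:cost}
\clJ_\sigma(y_\circ;u)\coloneqq\frac12\int_0^T\bigl(\|Q(y(t)-g(t))\|_Y^2+|u(t)|^2\bigr)\rmd t+\frac12\|P(y(T)-g(T))\|_Z^2 .
\end{equation}
Here $Q\in\clL(H,Y)$ and $P\in\clL(H,Z)$, for separable Hilbert spaces $Y$ and $Z$.

For known $\sigma$, the minimizer $u_\sigma$ is generated by an affine Riccati feedback $K_\sigma$. Guth, Kunisch, and Rodrigues~\cite{GKR24} looked for a feedback of the same form,
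\begin{equation}\label{eq:K}
u(t)=K(t,y(t))=K^{[1]}(t)y(t)+K^{[0]}(t),
\end{equation}
which is computed offline and does not depend on $\sigma$. They built one from a training ensemble, and bounded its loss in terms of the distance from $\clA_\sigma$ to the training operators. Such a bound is small only if the uncertainty is small. It leaves open how much a feedback of this form \emph{has} to lose.

By a \emph{feedback} we mean a law~\eqref{eq:K} with bounded measurable $K^{[1]}\colon[0,T]\to\clL(H,\bbR^m)$ and $K^{[0]}\colon[0,T]\to\bbR^m$. We denote by $u_{K,\sigma}$ the input that it generates in~\eqref{eq:sys}, and define its \emph{regret} as
\begin{equation}\label{eq:regret}
\clR(K)\coloneqq\sup_{\sigma\in\fkS}\ \sup_{y_\circ\in H}\
\frac{\clJ_\sigma(y_\circ;u_{K,\sigma})-\clJ_\sigma(y_\circ;u_\sigma)}{1+\|y_\circ\|_H^2}.
\end{equation}
An affine map of the current state has no evident way to identify $\sigma$, so one expects $\inf_K\clR(K)>0$ unless all the $K_\sigma$ coincide. For finite-dimensional systems this is true (Theorem~\ref{T:finite}).

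For parabolic equations it is false. We assume that each $O_i$ has a smooth piece of boundary, not shared with another actuator, near which the coefficients are smooth (Assumptions~\ref{A:coef} and~\ref{A:edge}). Consider the following condition on the \emph{impulse responses} $t\mapsto S_\sigma(t)B$, where $S_\sigma$ is the semigroup generated by $\clA_\sigma$:
\begin{equation}\label{eq:N}
\begin{gathered}
\text{there are no $\sigma,\sigma'\in\fkS$ and $\kappa\in\bbR\setminus\{0\}$ such that}\\
S_\sigma(t)B=\rme^{\kappa t}S_{\sigma'}(t)B\quad\text{for all }t\ge0.
\end{gathered}
\end{equation}
Our main result, Theorem~\ref{T:main}, states that
\[
\text{condition~\eqref{eq:N} implies}\quad\inf_K\clR(K)=0,
\]
and that the converse holds if $QB\ne0$. There is no restriction on the size or the dimension of $\fkS$, on $d\ge1$, or on $m\ge1$, and no controllability is assumed. Condition~\eqref{eq:N} holds whenever the reaction coefficient is known. In particular, it holds for the convection-diffusion-reaction example of~\cite{GKR24}, on every compact set of parameters.

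The mechanism can be seen on two Fourier modes. If the diffusion coefficient is a constant $a$ and the actuator has a jump, a mode of frequency $\xi$ typically satisfies $\dot y_\xi=-a\xi^2y_\xi+u/\xi$. Under the static law $u=v-\xi^5(8y_{2\xi}-y_\xi)$, the transfer function from $v$ to $u$ is
\[
\Bigl(1+\frac{3\xi^4s}{(s+a\xi^2)(s+4a\xi^2)}\Bigr)^{-1}\longrightarrow\frac{\gamma}{s+\gamma}
\quad\text{as }\xi\to\infty,\qquad\text{with }\gamma=\tfrac43a^2 .
\]
Thus the input becomes an additional state variable, stored in modes which carry almost no energy. This gives one scalar of memory per actuator, whose dynamics depend on the unknown parameter. We show that this suffices to evaluate $K_\sigma(t,y)$, to any accuracy, in arbitrarily short time and at arbitrarily small control cost, by linear operations which do not depend on $\sigma$.

\subsection{Related literature}
The feedback in~\cite{GKR24} adapts a construction for stabilization from~\cite{GKR25}. In~\cite{GKK24} a parameter-independent feedback is obtained by integration over the parameters. Averaged costs are minimized directly over shared feedbacks, for finite-dimensional systems, in~\cite{Bettiol26,Cui26}. These works provide designs, error estimates, and optimality conditions. They do not determine when the loss with respect to the parameter-dependent optimum can be removed, and we know of no earlier result of this kind for feedbacks~\eqref{eq:K}.

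The closest results concern controllers \emph{with} memory for finite-dimensional plants. Linear periodic controllers are used for simultaneous stabilization in~\cite{KPT85}. They achieve nearly optimal quadratic performance for finite sets of plants in~\cite{MillerRossi01}, and for compact sets in~\cite{LuoMiller02,Miller06}. From the work of Miller and coauthors we take the alternation of short estimation phases with control phases, and the polynomial approximation of the optimal gain in quantities that can be probed. Here, however, the plant is infinite-dimensional and the controller has no internal state. In discrete time, even the stabilization of a compact family can require a controller that is both nonlinear and dynamic~\cite{Shakouri26}.

Generating products of parameter-dependent coefficients and then applying polynomial approximation is a basic technique in ensemble control~\cite{KhanejaLi05,ABS16}. The observation that a controller without memory can pass information to later times through the plant goes back at least to~\cite{Wits68}. In Lemma~\ref{L:ops} we also use the classical duality argument by which the approximately reachable space of an analytic semigroup does not depend on the time horizon. The new ingredients are the memory at the edge of an actuator, the way of computing with it, and the criterion~\eqref{eq:N}.

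\subsection{Contents and notation}
Section~\ref{S:setting} contains the assumptions and a formula for $K_\sigma$. In Section~\ref{S:ext} we show that feedbacks~\eqref{eq:K} reproduce the inputs of an extended system with $m$ additional states. In Section~\ref{S:gains} we generate parameter-dependent gains in that system. Section~\ref{S:costs} contains the main result, together with versions for a fixed initial state (Theorem~\ref{T:fixed}) and for an infinite horizon (Corollary~\ref{C:infinite}). The two examples of~\cite{GKR24} are revisited in Section~\ref{S:examples}.

The space of bounded linear operators from $H$ into $Y$ is denoted by $\clL(H,Y)$, and the identity by $\Id$. Spaces $\clC(\fkS;\cdot)$ of continuous functions carry the supremum norm. All spaces are real, and inner products $\langle\cdot,\cdot\rangle$ are extended bilinearly when we complexify. The \emph{rows} of an operator $L$ with values in $\bbR^m$ are the vectors $L^*e_i$, where $e_1,\dots,e_m$ is the canonical basis. Constants $C$, remainders $O(\cdot)$, and limits are uniform in $\sigma\in\fkS$. The subscript $\sigma$ is often omitted.

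\section{Feedback controls for a known parameter}\label{S:setting}

\subsection{Assumptions}
Let $D\subset\bbR^d$ be open and bounded, and let $V$ be a closed subspace of $H^1(D)$ containing $H_0^1(D)$. This covers Dirichlet, Neumann, and mixed boundary conditions. We define $-\clA_\sigma$ as the operator associated with the form
\[
(y,w)\mapsto\int_D\bigl(a_\sigma\nabla y\cdot\nabla w+(b_\sigma\cdot\nabla y)w+c_\sigma yw\bigr)\rmd x,\qquad y,w\in V.
\]
The next two assumptions are in force everywhere except in Section~\ref{sS:osc}.

\begin{assumption}\label{A:coef}
The set $\fkS$ is a compact metric space, and $\sigma\mapsto(a_\sigma,b_\sigma,c_\sigma)$ is continuous into $L^\infty(D;\bbR^{d\times d}\times\bbR^d\times\bbR)$. The matrices $a_\sigma(x)$ are symmetric and positive definite, uniformly in $(\sigma,x)$.
\end{assumption}

\begin{assumption}\label{A:edge}
For each $1\le i\le m$ there are an open ball $W_i\subset D$ and a function $\rho_i\in\clC^\infty(W_i)$, which has a zero and no critical point, such that
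\begin{enumerate}
\item $O_i\cap W_i=\{\rho_i>0\}$, and $1_{O_j}$ is constant on $W_i$ for $j\ne i$;
\item the restrictions of $a_\sigma,b_\sigma,c_\sigma$ to $W_i$ belong to $\clC^\infty(W_i)$ and depend continuously on $\sigma$ in that space.
\end{enumerate}
\end{assumption}

The balls can be arbitrarily small. The first requirement is met, for instance, by balls or boxes $O_i$ with pairwise disjoint closures in $D$.

Let $R_\sigma(s)\coloneqq(s\Id-\clA_\sigma)^{-1}$. We use three standard facts. The first two follow from the uniform sectoriality of the forms, the resolvent identity, and the Dunford integral~\cite[Chs.~VI and~IX]{Kato}. The third is interior elliptic regularity~\cite[Sect.~6.3.1]{Evans}.
\begin{itemize}
\item[(S1)] There is $\omega>0$ with $\|R_\sigma(s)\|\le C/|s|$ for $\re s\ge\omega$. The semigroups are analytic in a common open sector, and $S_\sigma(t)$ is jointly continuous in operator norm for $\sigma\in\fkS$ and $t$ in that sector.
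\item[(S2)] Both $S_\sigma(t)$ and $S_\sigma(t)^*$ are jointly strongly continuous on $\fkS\times[0,\infty)$. In particular, $\|L(S_\sigma(t)-\Id)\|\to0$ as $t\to0$, uniformly for $L$ in a compact subset of $\clL(H,\bbR^m)$.
\item[(S3)] For open $W'\Subset W_i$ and $w\in\mathcal D(\clA_\sigma^n)$, we have $\|w\|_{H^{2n}(W')}\le C\sum_{j=0}^n\|\clA_\sigma^jw\|_H$.
\end{itemize}

A quantity depending on $\sigma$ is said to be \emph{determined by the impulse response} if it takes the same value at $\sigma$ and $\sigma'$ whenever $S_\sigma(\cdot)B=S_{\sigma'}(\cdot)B$. We denote by $\clF\subset\clC(\fkS;\bbR)$ the algebra of continuous functions with this property.

\subsection{Optimal control input}
Let $\clY\coloneqq L^2(0,T;Y)\times Z$. For $t\in[0,T]$ we define $N_{\sigma,t}\in\clL(H,\clY)$, $g_t\in\clY$, and $\clG_{\sigma,t}\in\clL(\clY)$ by
\begin{gather*}
N_{\sigma,t}w\coloneqq\bigl(1_{(t,T)}QS_\sigma(\cdot-t)w,\ PS_\sigma(T-t)w\bigr),\qquad
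g_t\coloneqq\bigl(1_{(t,T)}Qg,\ Pg(T)\bigr),\\
\clG_{\sigma,t}\coloneqq\int_t^T(N_{\sigma,r}B)(N_{\sigma,r}B)^*\,\rmd r.
\end{gather*}
The cost on $(t,T)$, starting from $y(t)=w$, equals
\[
\frac12\|u\|_{L^2(t,T)}^2+\frac12\Bigl\|N_{\sigma,t}w-g_t+\int_t^TN_{\sigma,r}Bu(r)\,\rmd r\Bigr\|_\clY^2 .
\]
With $\eta\coloneqq N_{\sigma,t}w-g_t$, the minimizer and the minimum of this least-squares functional are
\begin{equation}\label{eq:ls}
u(r)=-(N_{\sigma,r}B)^*(\Id+\clG_{\sigma,t})^{-1}\eta
\qquad\text{and}\qquad
\tfrac12\langle\eta,(\Id+\clG_{\sigma,t})^{-1}\eta\rangle .
\end{equation}
Taking $r=t$ and using dynamic programming, we find the components of the optimal feedback,
\begin{equation}\label{eq:Ksigma}
K_\sigma(t,w)_i=-\langle w,N_{\sigma,t}^*\psi_{i,\sigma,t}\rangle+\langle g_t,\psi_{i,\sigma,t}\rangle,
\qquad\psi_{i,\sigma,t}\coloneqq(\Id+\clG_{\sigma,t})^{-1}N_{\sigma,t}1_{O_i}.
\end{equation}
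By (S2), $N_{\sigma,t}$ and $N_{\sigma,t}^*$ are strongly continuous in $(\sigma,t)$, and $N_{\sigma,t}B$ is continuous in norm. Hence $\psi_{i,\sigma,t}$ and $N_{\sigma,t}^*\psi_{i,\sigma,t}$ are continuous in $(\sigma,t)$. Note that $\psi_{i,\sigma,t}$ is determined by the impulse response. Finally, expanding the cost around its minimizer gives
\begin{equation}\label{eq:gap}
\tfrac12\|u-u_\sigma\|_{L^2(0,T)}^2\le\clJ_\sigma(y_\circ;u)-\clJ_\sigma(y_\circ;u_\sigma)\le C\|u-u_\sigma\|_{L^2(0,T)}^2 .
\end{equation}
So the task is to approximate the optimal inputs strongly in $L^2$.

\section{Memory from static feedback}\label{S:ext}

\subsection{High frequencies at the edges of the actuators}
We fix open sets $W_i'\Subset W_i$ and functions $0\le\chi_i\in\clC_c^\infty(W_i')$ such that $\rmd\mu_i\coloneqq\chi_i|\nabla\rho_i|^{-1}\rmd S$ is a probability measure on the hypersurface $\{\rho_i=0\}$. If $d=1$, then $\rmd S$ is the counting measure. For $\xi\ge1$ we set
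\[
\phi_{i,\xi}\coloneqq\xi^3\chi_i\sin(\xi\rho_i),\qquad
M_\xi y\coloneqq\bigl(\langle y,\phi_{i,\xi}\rangle\bigr)_{i=1}^m,\qquad
E_\xi\coloneqq\xi^2(M_{2\xi}-M_\xi).
\]
The operators $M_\xi,E_\xi\in\clL(H,\bbR^m)$ do not depend on $\sigma$. We also write
\[
\|w\|_n\coloneqq\|w\|_H+\sum_{i=1}^m\|w\|_{H^n(W_i')},\qquad
p_i\coloneqq a_\sigma\nabla\rho_i\cdot\nabla\rho_i,\qquad
\beta_i(z)\coloneqq\int\frac{\rmd\mu_i}{z+p_i}.
\]
On $W_i'$ the function $p_i$ lies between two positive constants.

\begin{lemma}\label{L:wkb}
There are functions $\nu_i(z)$, jointly continuous in $\sigma$ and $z$ for $\re z\ge0$, with $\nu_i(0)\in\bbR$ and $|\nu_i(z)|\le C/(1+|z|)$, such that
\begin{equation}\label{eq:wkbB}
M_\xi R_\sigma(s)B=\diag\bigl(\beta_i(z)+\xi^{-2}\nu_i(z)\bigr)+O(\xi^{-3}),\qquad z\coloneqq s/\xi^2,
\end{equation}
uniformly for $\re s\ge\omega$ and $\xi\ge1$. In the same range,
\begin{equation}\label{eq:wkbw}
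|M_\xi R_\sigma(s)w|\le C\xi^{-3}|s|^{-1}\|w\|_6\qquad\text{and}\qquad
|M_\xi R_\sigma(\omega)w|\le C\xi^{-1}\|w\|_2 .
\end{equation}
Moreover, $\langle1_{O_i},\phi_{i,\xi}\rangle=\xi^2+O(\xi)$.
\end{lemma}

\begin{proof}
We use a WKB expansion. We fix $i$, drop it from the notation, and allow both signs of $\xi$. Let $\clA^\top q\coloneqq\nabla\cdot(a\nabla q)+\nabla\cdot(bq)-cq$ and $\tau\coloneqq\rmi/\xi$. For $q\in\clC_c^\infty(W')$ we have
\[
\rme^{-\rmi\xi\rho}(s-\clA^\top)(\rme^{\rmi\xi\rho}q)=\xi^2\bigl(z+p-\tau\mathcal B+\tau^2\clA^\top\bigr)q,
\]
where $\mathcal Bq\coloneqq2a\nabla\rho\cdot\nabla q+(\nabla\cdot(a\nabla\rho)+b\cdot\nabla\rho)q$. Define
\[
q_{-1}\coloneqq0,\qquad q_0\coloneqq\frac{\chi}{z+p},\qquad
q_j\coloneqq\frac{\mathcal Bq_{j-1}-\clA^\top q_{j-2}}{z+p},\qquad
q\coloneqq\sum_{j=0}^5\tau^jq_j .
\]
Since $|z+p|\ge(1+|z|)/C$ for $\re z\ge0$, every $\clC^n$-norm of $q_j$ is $O(1/(1+|z|))$. In these norms $q_j$ depends continuously on $(\sigma,z)$, and it is real for $z=0$. By construction,
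\[
(s-\clA^\top)(\rme^{\rmi\xi\rho}q)=\xi^2\rme^{\rmi\xi\rho}\bigl(\chi+\tau^6(\clA^\top q_4-\mathcal Bq_5)+\tau^7\clA^\top q_5\bigr).
\]
Pairing this identity with $R(s)w$ and using (S1), we obtain
\begin{equation}\label{eq:pair}
\xi^3\langle R(s)w,\rme^{\rmi\xi\rho}\chi\rangle=\xi\langle w,\rme^{\rmi\xi\rho}q\rangle+O\bigl(|\xi|^{-3}|s|^{-1}\|w\|_H\bigr).
\end{equation}
As $\rho$ has no critical point, $n$ integrations by parts bound the first term on the right by
\[
C|\xi|^{1-n}(1+|z|)^{-1}\|w\|_n=C|\xi|^{3-n}(\xi^2+|s|)^{-1}\|w\|_n .
\]
Now, $\langle R(s)w,\phi_\xi\rangle$ is the sum of the left-hand sides of~\eqref{eq:pair} for $\xi$ and for $-\xi$, divided by $2\rmi$. With $n=6$ and $n=2$ this gives~\eqref{eq:wkbw}. The estimate of the $i$-th component uses the regularity of $w$ only in $W_i'$. It therefore applies to $w=1_{O_j}$, $j\ne i$, and shows that the off-diagonal entries in~\eqref{eq:wkbB} are $O(\xi^{-3})$.

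For $w=1_{O_i}$, let $I_j(r)\coloneqq\int_{\{\rho=r\}}q_j|\nabla\rho|^{-1}\rmd S$. These functions are smooth, have a common compact support, and satisfy the same bounds as the $q_j$. The coarea formula and integration by parts give
\begin{equation}\label{eq:coarea}
\langle1_{O_i},\rme^{\rmi\xi\rho}q_j\rangle=\int_0^\infty\rme^{\rmi\xi r}I_j(r)\,\rmd r=\sum_{n=0}^2\tau^{n+1}I_j^{(n)}(0)+O(\xi^{-4}).
\end{equation}
Hence the right-hand side of~\eqref{eq:pair} equals $\rmi(J_0+\tau J_1+\tau^2J_2)+O(|\xi|^{-3})$, where $J_l\coloneqq\sum_{j+n=l}I_j^{(n)}(0)$. When we add the contributions of $\xi$ and $-\xi$, the term $\tau J_1$ cancels. Since $J_0=\beta(z)$, this proves~\eqref{eq:wkbB} with $\nu\coloneqq-J_2$. The last assertion follows from~\eqref{eq:coarea} with $\chi$ in place of $q_j$.
\end{proof}

\subsection{Extended system}
Under the static law $u=v-E_\xi y$, the transfer function from $v$ to $u$ is
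\[
\Theta_\xi(s)\coloneqq\bigl(\Id+E_\xi R_\sigma(s)B\bigr)^{-1}.
\]

\begin{lemma}\label{L:loop}
There are $\omega_1\ge\omega$ and $\xi_1\ge1$ such that $\Theta_\xi(s)$ exists, with $\|\Theta_\xi(s)\|\le4$, for $\re s\ge\omega_1$ and $\xi\ge\xi_1$. There are $\gamma_i,\lambda_i\in\clF$, with $\gamma_i>0$, such that for each such $s$
\[
\lim_{\xi\to\infty}\Theta_\xi(s)=\Theta(s)\coloneqq\Gamma(s\Id-\Lambda)^{-1},\qquad\Gamma\coloneqq\diag(\gamma_i),\quad\Lambda\coloneqq\diag(\lambda_i).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:wkbB}, used for $\xi$ and for $2\xi$,
\begin{equation}\label{eq:return}
\Id+E_\xi R(s)B=\diag\bigl(1+s\vartheta_i(z)+r_i(z)\bigr)+O(\xi^{-1}),
\end{equation}
where
\[
\vartheta_i(z)\coloneqq\int\frac{3\,\rmd\mu_i}{(z+p_i)(z+4p_i)},\qquad r_i(z)\coloneqq\tfrac14\nu_i(z/4)-\nu_i(z).
\]
For $\re z>0$ and $p>0$, the number $(z+p)(z+4p)/z=z+5p+4p^2/z$ has positive real part. Hence $\re(s\vartheta_i(z))\ge0$. Choose $z_0>0$ such that $|r_i(z)|\le\frac12$ for $|z|\ge z_0$. For those $z$ we have $|1+s\vartheta_i(z)+r_i(z)|\ge\frac12$.

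Next, $\vartheta_i$ has no zero in $\{\re z\ge0\}$. Indeed, it is positive for real $z$. For nonreal $z$, the imaginary part of $(z+p)(z+4p)$ is $(2\re z+5p)\im z$, which is nonzero and has the same sign for all $p>0$. By compactness, $|\vartheta_i(z)|\ge1/C$ for $|z|\le z_0$. Thus $|1+s\vartheta_i(z)+r_i(z)|\ge|s|/C-C\ge\frac12$ for those $z$ as well, if $\re s\ge\omega_1$ and $\omega_1$ is large. Together with~\eqref{eq:return}, this gives the bound on $\Theta_\xi$.

For fixed $s$, the matrix~\eqref{eq:return} tends to $\diag((s-\lambda_i)/\gamma_i)$, with $\gamma_i\coloneqq1/\vartheta_i(0)$ and $\lambda_i\coloneqq-\gamma_i(1+r_i(0))$. These are continuous real functions of $\sigma$. They are determined by the impulse response, because $R_\sigma(\cdot)B$ is.
\end{proof}

To write affine maps as linear ones, let $\bfH\coloneqq H\times\bbR$ and $\bfe\coloneqq(0,1)$, and identify $H$ with $H\times\{0\}$. Let $\bfA_\sigma\coloneqq\diag(\clA_\sigma,0)$ and $\bfS_\sigma(t)\coloneqq\diag(S_\sigma(t),1)$. We denote by $y$ the first component of $\bfy\in\bfH$, and we put $M_\xi\bfy\coloneqq M_\xi y$.

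A \emph{program} of length $h$ is a piecewise constant map $G\colon[0,h]\to\clL(\bfH,\bbR^m)$, with finitely many pieces, which does not depend on $\sigma$. It drives the \emph{extended system}
\begin{equation}\label{eq:ext}
\dot\bfy=\bfA_\sigma\bfy+B\Gamma\zeta,\qquad\dot\zeta=\Lambda\zeta+G(t)\bfy,
\end{equation}
with state $X=(\bfy,\zeta)\in\bfH\times\bbR^m$ and initial state $X_0=(\bfy_0,\zeta_0)$. The input received by the plant is $u=\Gamma\zeta$. Solutions with $G=0$ are called \emph{free}.

A program has no direct access to $\zeta$. However, after any period of free evolution, the plant holds a copy of it. Let
\[
\alpha\coloneqq\diag(\gamma_i\beta_i(0)),
\]
a matrix whose diagonal entries are positive and continuous in $\sigma$.

\begin{lemma}\label{L:copy}
For each $h>0$, free solutions satisfy $|M_\xi\bfy(h)-\alpha\zeta(h)|\le C_h\xi^{-1}\|X_0\|$.
\end{lemma}

\begin{proof}
We have
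\begin{align*}
y(h)&=S(h)y_0+\int_0^hS(r)B\Gamma\rme^{(h-r)\Lambda}\zeta_0\,\rmd r,\\
\dot y(h)&=\clA S(h)y_0+S(h)B\Gamma\zeta_0+\int_0^hS(r)B\Gamma\Lambda\rme^{(h-r)\Lambda}\zeta_0\,\rmd r .
\end{align*}
By analyticity and integration by parts, both vectors lie in $\mathcal D(\clA)$, with graph norm at most $C_h\|X_0\|$. By (S3), the vector $w\coloneqq\omega y(h)-\dot y(h)$ satisfies $\|w\|_2\le C_h\|X_0\|$. The equation gives $y(h)=R(\omega)w+R(\omega)B\Gamma\zeta(h)$. It remains to apply~\eqref{eq:wkbw} to the first term and~\eqref{eq:wkbB} to the second.
\end{proof}

\subsection{Back to the original system}
The inputs of the extended system can be reproduced without memory.

\begin{theorem}\label{T:emul}
Let $G$ be a program of length $T$ which vanishes on $[0,t_0)$, for some $t_0\in(0,T)$. Let $u=\Gamma\zeta$ be given by~\eqref{eq:ext} with $\bfy_0=(y_\circ,1)$ and $\zeta_0=0$. Let $u_\xi$ be the input generated in~\eqref{eq:sys} by the feedback
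\[
K_\xi(t,y)\coloneqq G(t)(y,1)-1_{[t_0,T]}(t)E_\xi y .
\]
Then $\|u_\xi-u\|_{L^2(0,T)}\le\varepsilon_\xi(1+\|y_\circ\|_H)$ for all $\sigma$ and $y_\circ$, where $\varepsilon_\xi\to0$ as $\xi\to\infty$.
\end{theorem}

\begin{proof}
Both inputs vanish on $[0,t_0)$. We move $t_0$ to the origin, so that both plants start from $w\coloneqq S(t_0)y_\circ$. By (S1) and (S3), $\|w\|_6+\|\clA w\|_H\le C\|y_\circ\|_H$. We continue both systems to all positive times, extending $G$ by zero and keeping the term $-E_\xi y$.

Let $y_\xi$ be the state under $K_\xi$, and let $v_\xi\coloneqq G(y_\xi,1)$ and $v\coloneqq G(y,1)$. Both $v_\xi$ and $v$ are bounded and have compact support. For large $\re s$, the Laplace transforms satisfy $\hat u_\xi=\hat v_\xi-E_\xi R(w+B\hat u_\xi)$, and so
\[
\hat u_\xi=\Theta_\xi(\hat v_\xi-E_\xi Rw),\qquad\hat u=\Theta\hat v .
\]
For $\omega_2>\omega_1$, let $\|f\|_*$ be the norm of $\rme^{-\omega_2t}f(t)$ in $L^2(0,\infty)$. By Lemma~\ref{L:loop} and the Paley--Wiener theorem, $\|u_\xi\|_*$ and $\|u\|_*$ are finite. We write
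\begin{equation}\label{eq:split}
\hat u_\xi-\hat u=\Theta_\xi(\hat v_\xi-\hat v)-\Theta_\xi E_\xi Rw+(\Theta_\xi-\Theta)\hat v .
\end{equation}
Since $\hat y_\xi-\hat y=RB(\hat u_\xi-\hat u)$, (S1) gives $\|v_\xi-v\|_*\le C\omega_2^{-1}\|u_\xi-u\|_*$, with $C$ independent of $\xi$ and $\omega_2$. We fix $\omega_2$ so large that $4C\omega_2^{-1}\le\frac12$. The first term in~\eqref{eq:split} can then be absorbed in the left-hand side.

By~\eqref{eq:wkbw}, $|E_\xi R(s)w|\le C\xi^{-1}|s|^{-1}\|y_\circ\|_H$. On the support of $G$, the function $\zeta$ is Lipschitz continuous with constant $C(1+\|y_\circ\|_H)$. The same holds for $y$, because $w\in\mathcal D(\clA)$. Thus the total variation of $v$ is at most $C(1+\|y_\circ\|_H)$, and $|\hat v(s)|\le C(1+\|y_\circ\|_H)/|s|$. Plancherel's theorem now yields
\[
\|u_\xi-u\|_*^2\le C(1+\|y_\circ\|_H)^2\int_{\re s=\omega_2}\Bigl(\xi^{-2}+\sup_{\sigma\in\fkS}\|\Theta_\xi(s)-\Theta(s)\|^2\Bigr)\frac{|\rmd s|}{|s|^2}.
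\]
The integral tends to zero by Lemma~\ref{L:loop} and dominated convergence.
\end{proof}

\section{Parameter-dependent gains in the extended system}\label{S:gains}

Programs do not depend on $\sigma$. In this section we show that they can nevertheless load into $\zeta$ linear functions of the state which do depend on $\sigma$.

\subsection{Executable assignments}

\begin{definition}\label{D:exec}
A continuous map $\Psi\colon\fkS\to\clL(\bfH\times\bbR^m,\bbR^m)$, written as an assignment $\zeta\leftarrow\Psi(\bfy,\zeta)$, is \emph{executable} if for every $\varepsilon>0$ there is a program of length $h\le\varepsilon$ such that the solutions of~\eqref{eq:ext} satisfy
\[
\|\zeta\|_{L^2(0,h)}+|\zeta(h)-\Psi_\sigma X_0|\le\varepsilon\|X_0\|\qquad\text{for all $\sigma$ and $X_0$.}
\]
\end{definition}

A \emph{schedule} is a finite list of instructions of two kinds. A \emph{wait} lets~\eqref{eq:ext} evolve freely for a given time. An executable assignment acts instantaneously, by $(\bfy,\zeta)\mapsto(\bfy,\Psi_\sigma(\bfy,\zeta))$. The \emph{duration} of a schedule is its total waiting time. Its \emph{trajectory} $\zeta^\sharp$ is the value of $\zeta$ during the waits, extended by zero afterwards. Its \emph{output} $\zeta^\sharp_{\rm out}$ is the value of $\zeta$ after the last instruction.

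\begin{lemma}\label{L:sched}
Given a schedule of duration $h$ and $\varepsilon>0$, there is a program of length $h'\in[h,h+\varepsilon]$ such that
\[
\|\zeta-\zeta^\sharp\|_{L^2(0,h')}+|\zeta(h')-\zeta^\sharp_{\rm out}|\le\varepsilon\|X_0\|\qquad\text{for all $\sigma$ and $X_0$.}
\]
If the schedule begins with a wait, the program vanishes during that wait.
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_n$ be the operators on $\bfH\times\bbR^m$ defined by the instructions. Their adjoints are strongly continuous in $\sigma$. We keep the waits, and replace each assignment by a program as in Definition~\ref{D:exec}, with tolerance $\delta$. Let $U_1^\delta,\dots,U_n^\delta$ be the resulting solution operators. For an assignment $\Psi$ we have
\[
U_l^\delta X=\bigl(\bfS(h_l)\bfy,\Psi X\bigr)+O(\delta\|X\|),\qquad\text{with }h_l\le\delta .
\]
So the $U_l^\delta$ are uniformly bounded and, by (S2), $(U_l^\delta)^*\to U_l^*$ uniformly on compact sets as $\delta\to0$. Let $e=(0,e_i)$. In the identity
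\[
(U_j^\delta\cdots U_1^\delta)^*e-(U_j\cdots U_1)^*e=\sum_{l=1}^j(U_{l-1}^\delta\cdots U_1^\delta)^*\,(U_l^\delta-U_l)^*\,(U_j\cdots U_{l+1})^*e,
\]
the vectors $(U_j\cdots U_{l+1})^*e$ range over a compact set as $\sigma$ varies. Hence the map from $X_0$ to the value of $\zeta$ after the $j$-th instruction converges in operator norm, for each $j$.

During the inserted programs, the $L^2$-norm of $\zeta$ is $O(\delta\|X_0\|)$. During a wait, $\zeta$ and $\zeta^\sharp$ solve $\dot\zeta=\Lambda\zeta$ on intervals of equal length, displaced by at most $n\delta$, and their initial values converge to each other. The assertion follows for small $\delta$.
\end{proof}

\begin{lemma}\label{L:rules}
Let $\Psi\colon\fkS\to\clL(\bfH\times\bbR^m,\bbR^m)$ be continuous.
\begin{itemize}
\item[(E1)] For each fixed $G\in\clL(\bfH,\bbR^m)$, the assignment $\zeta\leftarrow\zeta+G\bfy$ is executable.
\item[(E2)] If $\Psi$ satisfies Definition~\ref{D:exec} with schedules in place of programs, then it is executable. In particular, compositions and uniform limits of executable assignments are executable.
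\item[(E3)] Let $\Psi_\xi$ be executable. Suppose that, for each $h>0$, we have $(\Psi_\xi-\Psi)X(h)\to0$ as $\xi\to\infty$, uniformly over the free solutions with $\|X_0\|\le1$. Then $\Psi$ is executable.
\end{itemize}
\end{lemma}

\begin{proof}
For (E1) we use the constant program $G/h$ on $[0,h]$, with $h\le1$. By Gronwall's lemma, $\|X(t)\|\le C\|X_0\|$ with $C$ independent of $h$. Hence $\|\zeta\|_{L^2(0,h)}=O(\sqrt h\|X_0\|)$ and
\[
\zeta(h)=\zeta_0+\frac1h\int_0^hG\bfS(t)\bfy_0\,\rmd t+O(h\|X_0\|).
\]
We conclude with (S2). Assertion (E2) follows from Lemma~\ref{L:sched}. For (E3) we wait for a time $h$ and then apply $\Psi_\xi$. The trajectory is $O(\sqrt h\|X_0\|)$ in $L^2$, and (S2) gives $\Psi X(h)\to\Psi X_0$ as $h\to0$, uniformly for $\|X_0\|\le1$. We choose first $h$, then $\xi$, and apply (E2).
\end{proof}

The copy of $\zeta$ held by the plant allows us to add the results of two computations.

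\begin{lemma}\label{L:linear}
There is a closed linear subspace $\clK\subset\clC(\fkS;\bfH)$, containing the constant functions, with the following property. For continuous $L\colon\fkS\to\clL(\bfH,\bbR^m)$, the assignment $\zeta\leftarrow L\bfy$ is executable if and only if all rows of $L$ belong to $\clK$. In that case, $\zeta\leftarrow L\bfy+F\zeta$ is executable for every fixed $F\in\bbR^{m\times m}$.
\end{lemma}

\begin{proof}
If $\Psi$ is executable, so is $\zeta\leftarrow\Psi(\bfy,\zeta)+FM_\xi\bfy$, by (E1) and (E2). By Lemma~\ref{L:copy} and (E3),
\begin{equation}\label{eq:add}
\zeta\leftarrow\Psi(\bfy,\zeta)+F\alpha\zeta\quad\text{is executable.}
\end{equation}
The assignment $\zeta\leftarrow\zeta$ is executable by (E1). Hence so are $\zeta\leftarrow(\Id-\delta\alpha)\zeta$ and its powers. For small $\delta>0$ these powers tend to zero, so $\zeta\leftarrow0$ is executable.

Let $\clN$ be the set of those $L$ for which $\zeta\leftarrow L\bfy$ is executable. It is closed, and it contains the constant maps by (E1). Let $L,L'\in\clN$. Executing $\zeta\leftarrow L\bfy$ and then, by~\eqref{eq:add}, $\zeta\leftarrow L'\bfy+F\alpha\zeta$, we see that
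\[
L'+F\alpha L\in\clN .
\]
With $L'=0$ and $F=\Id$ this gives $\alpha^jL\in\clN$ for all $j\ge0$. Adding one term at a time, we obtain $L'+F\alpha f(\alpha)L\in\clN$ for every polynomial $f$. The diagonal entries of $\alpha$ lie in a compact subinterval of $(0,\infty)$, on which $1/t$ and $1/t^2$ are uniform limits of polynomials. Therefore
\[
L'+FL\in\clN\qquad\text{and}\qquad\alpha^{-1}L\in\clN .
\]
Thus $\clN$ is a closed linear space, invariant under left multiplication by constant matrices. It consequently consists of all maps whose rows lie in one closed subspace $\clK$. Finally, $L+F\alpha^{-1}M_\xi\in\clN$, and the last assertion follows from Lemma~\ref{L:copy} and (E3).
\end{proof}

\subsection{Prediction and multiplication}
The space $\clK$ is invariant under two operations which involve the unknown dynamics.

\begin{lemma}\label{L:ops}
Let $k\in\clK$, $1\le i\le m$, $t\ge0$, and $\varphi\in\bfH$. Then
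\begin{equation}\label{eq:ops}
k_t\coloneqq\rme^{-\lambda_it}\bfS(t)^*k\in\clK\qquad\text{and}\qquad\gamma_i\langle1_{O_i},k\rangle\varphi\in\clK .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: prediction.} Let $t>0$. By (S1), the map $r\mapsto k_r$ is analytic from $(0,\infty)$ into $\clC(\fkS;\bfH)$. A continuous functional which annihilates $k_r$ for $0<r<h$ therefore annihilates $k_t$. By the Hahn--Banach theorem, $k_t$ lies in the closed span of $\{k_r\mid0<r<h\}$, for every $h>0$. Given $\varepsilon>0$, we can thus choose first $h\le\varepsilon$, and then finitely many $t_j\in(0,h)$ and $\theta_j\in\bbR$, so that
\[
\Bigl\|\rme^{\lambda_ih}\sum_j\theta_jk_{t_j}-k_t\Bigr\|_{\clC(\fkS;\bfH)}\le\frac\varepsilon2 .
\]
Consider the schedule of duration $h$ which executes
\[
\zeta\leftarrow0\ \text{ at time }0,\qquad
\zeta\leftarrow\zeta+\delta\theta_j\langle\bfy,k\rangle e_i\ \text{ at time }t_j,\qquad
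\zeta\leftarrow\delta^{-1}\zeta\ \text{ at time }h .
\]
These assignments are executable by Lemma~\ref{L:linear}. As $\delta\to0$, the trajectory is $O(\delta\|X_0\|)$, and hence $\bfy(t_j)=\bfS(t_j)\bfy_0+O(\delta\|X_0\|)$. The output is
\[
\sum_j\theta_j\rme^{\lambda_i(h-t_j)}\langle\bfy(t_j),k\rangle e_i
=\Bigl\langle\bfy_0,\rme^{\lambda_ih}\sum_j\theta_jk_{t_j}\Bigr\rangle e_i+O(\delta\|X_0\|).
\]
By (E2), $k_t\in\clK$.

\emph{Step 2: multiplication.} We predict a measurement, apply the prediction as an input, and then record the prediction error. More precisely, we consider the schedule
\[
\zeta\leftarrow\langle\bfy,k_h\rangle e_i,\qquad\text{wait for a time }h,\qquad
\zeta\leftarrow h^{-1}\bigl(\langle\bfy,k\rangle-\zeta_i\bigr)e_i,
\]
which is allowed by Step~1 and Lemma~\ref{L:linear}. Its trajectory is $O(\sqrt h\|X_0\|)$ in $L^2$. At the end of the wait,
\[
\zeta_i(h)=\langle\bfS(h)\bfy_0,k\rangle,\qquad
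\bfy(h)=\bfS(h)\bfy_0+\gamma_i\zeta_i(h)\int_0^h\rme^{-\lambda_ir}S(r)1_{O_i}\,\rmd r .
\]
The output is therefore exactly
\[
\gamma_i\Bigl(\frac1h\int_0^h\rme^{-\lambda_ir}\langle S(r)1_{O_i},k\rangle\,\rmd r\Bigr)\langle\bfy_0,\bfS(h)^*k\rangle e_i .
\]
Letting $h\to0$ and using (S2) and (E2), we obtain $\gamma_i\langle1_{O_i},k\rangle k\in\clK$ for every $k\in\clK$. If $\langle1_{O_i},\varphi\rangle=0$, we apply this to $k+\varphi$ and to $k$, and subtract. This proves the second assertion in~\eqref{eq:ops} for such $\varphi$.

\emph{Step 3: general $\varphi$.} By Lemma~\ref{L:wkb}, for large $\xi$ we can define
\[
\varphi_\xi\coloneqq\varphi-\frac{\langle1_{O_i},\varphi\rangle}{\langle1_{O_i},\phi_{i,\xi}\rangle}\,\phi_{i,\xi},
\]
and the fraction is $O(\xi^{-2})$. Since $\langle1_{O_i},\varphi_\xi\rangle=0$, Step~2 gives $\gamma_i\langle1_{O_i},k\rangle\varphi_\xi\in\clK$. By Lemma~\ref{L:copy}, free solutions satisfy $|\langle\bfy(h),\varphi_\xi-\varphi\rangle|\le C_h\xi^{-2}\|X_0\|$. We conclude with (E3).
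\end{proof}

\begin{theorem}\label{T:gains}
For every $f\in\clF$ we have $f\bfe\in\clK$. If~\eqref{eq:N} holds, then also
\[
fS(t)^*\varphi\in\clK\qquad\text{for all }f\in\clF,\ t\ge0,\ \varphi\in H .
\]
\end{theorem}

\begin{proof}
Let $\clM$ be the set of all $f\in\clC(\fkS;\bbR)$ such that $f\varphi\in\clK$ for every $\varphi\in\bfH$. It is a closed linear space containing the constants. The first assertion in~\eqref{eq:ops} gives
\begin{equation}\label{eq:shifted}
f\rme^{-\lambda_1t}\bfS(t)^*\varphi\in\clK\qquad\text{for }f\in\clM,\ t\ge0,\ \varphi\in\bfH .
\end{equation}
Applying the second assertion to these elements, we see that $\clM$ is invariant under multiplication by each of the functions
\begin{equation}\label{eq:gens}
\sigma\mapsto\gamma_i(\sigma)\rme^{-\lambda_1(\sigma)t}\langle S_\sigma(t)1_{O_i},\varphi\rangle,\qquad1\le i\le m,\quad t\ge0,\quad\varphi\in H .
\end{equation}
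Hence $\clM$ contains the closed unital algebra $\clM_0\subset\clF$ which they generate.

Suppose that all functions~\eqref{eq:gens} agree at $\sigma$ and $\sigma'$. Taking $t=0$, we find $\gamma_i(\sigma)=\gamma_i(\sigma')$ for all $i$. Consequently,
\begin{equation}\label{eq:unsep}
S_\sigma(t)B=\rme^{\kappa t}S_{\sigma'}(t)B\quad\text{for all }t\ge0,\qquad\text{with }\kappa=\lambda_1(\sigma)-\lambda_1(\sigma').
\end{equation}
By the Stone--Weierstrass theorem, a unital subalgebra of $\clF$ is dense in $\clF$ if it separates any two parameters with different impulse responses. By~\eqref{eq:unsep}, this applies to the span of the functions $f\rme^{-\lambda_1t}$, with $f\in\clM_0$ and $t\ge0$. Since $\bfS(t)^*\bfe=\bfe$, the first assertion follows from~\eqref{eq:shifted}.

If~\eqref{eq:N} holds, then~\eqref{eq:unsep} forces $\kappa=0$, and so $\clM_0=\clF$. For $f\in\clF$ we then have $f\rme^{\lambda_1t}\in\clF\subset\clM$, and the second assertion follows from~\eqref{eq:shifted}.
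\end{proof}

\section{Comparing controls and costs}\label{S:costs}

\subsection{Reproducing a parameter-dependent feedback}

\begin{lemma}\label{L:hold}
Let $(\sigma,t)\mapsto L_\sigma(t)\in\clL(\bfH,\bbR^m)$ be continuous on $\fkS\times[0,T]$, and let the rows of $\Gamma^{-1}L(t)$ belong to $\clK$ for each $t$. Let $u_{L,\sigma}$ be the input generated in~\eqref{eq:sys} by the law $u=L_\sigma(t)(y,1)$. Then for every $\varepsilon>0$ there is a feedback $K$, piecewise constant in time and independent of $\sigma$, such that
\[
\|u_{K,\sigma}-u_{L,\sigma}\|_{L^2(0,T)}\le\varepsilon(1+\|y_\circ\|_H)\qquad\text{for all }\sigma\in\fkS,\ y_\circ\in H .
\]
\end{lemma}

\begin{proof}
Let $t_j\coloneqq jT/n$. Consider the schedule of duration $T$ which executes $\zeta\leftarrow\Gamma^{-1}L(t_j)\bfy$ at the times $t_1,\dots,t_{n-1}$, started from $\bfy_0=(y_\circ,1)$ and $\zeta_0=0$. The input $u^\sharp\coloneqq\Gamma\zeta^\sharp$ vanishes on $(0,t_1)$, and
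\[
u^\sharp(t)=\rme^{(t-t_j)\Lambda}L(t_j)\bfy(t_j)\qquad\text{for }t\in(t_j,t_{j+1}),\quad j\ge1 .
\]
Gronwall's lemma gives $\|\bfy(t)\|\le C\|\bfy_0\|$, with $C$ independent of $n$. The defect $u^\sharp(t)-L(t)\bfy(t)$ is thus $O(\|\bfy_0\|)$ on $(0,t_1)$. On $(t_j,t_{j+1})$, $j\ge1$, it equals
\[
\bigl(\rme^{(t-t_j)\Lambda}L(t_j)-L(t)\bfS(t-t_j)\bigr)\bfy(t_j)+O(\|\bfy_0\|/n).
\]
The operator in parentheses tends to zero uniformly as $n\to\infty$, by the uniform continuity of $L$ and by (S2). So the defect is $o(1)\|\bfy_0\|$ in $L^2(0,T)$. By Gronwall's lemma again, the same is true for $u^\sharp-u_{L,\sigma}$.

We fix $n$ such that $\|u^\sharp-u_{L,\sigma}\|_{L^2(0,T)}\le\frac\varepsilon3\|\bfy_0\|$. Lemma~\ref{L:sched} gives a program which vanishes on $[0,t_1)$ and whose input is within $\frac\varepsilon3\|\bfy_0\|$ of $u^\sharp$. We restrict it to $[0,T]$ and apply Theorem~\ref{T:emul}, with $\xi$ so large that $\varepsilon_\xi\le\frac\varepsilon3$.
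\end{proof}

\subsection{The smallest regret}

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:coef} and~\ref{A:edge} hold.
\begin{enumerate}
\item If~\eqref{eq:N} holds, then for every $\varepsilon>0$ there is a feedback~\eqref{eq:K}, piecewise constant in time and independent of $\sigma$ and $y_\circ$, such that
\[
\clJ_\sigma(y_\circ;u_{K,\sigma})\le\min_{u\in L^2(0,T;\bbR^m)}\clJ_\sigma(y_\circ;u)+\varepsilon(1+\|y_\circ\|_H^2)
\qquad\text{for all }\sigma\in\fkS,\ y_\circ\in H .
\]
\item If~\eqref{eq:N} fails and $QB\ne0$, then $\inf_K\clR(K)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By~\eqref{eq:gap}, it suffices to apply Lemma~\ref{L:hold} to the optimal feedback~\eqref{eq:Ksigma}. Its rows
\[
-N_{\sigma,t}^*\psi_{i,\sigma,t}+\langle g_t,\psi_{i,\sigma,t}\rangle\bfe
\]
are continuous in $(\sigma,t)$. We fix $i$ and $t$, and set $\psi_\sigma\coloneqq\gamma_i^{-1}\psi_{i,\sigma,t}$. This vector is continuous in $\sigma$ and determined by the impulse response. Hence $\langle g_t,\psi\rangle\bfe\in\clK$, by Theorem~\ref{T:gains}. It remains to show that $\sigma\mapsto N_{\sigma,t}^*\psi_\sigma$ belongs to $\clK$.

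Choose an orthonormal basis $(\eta_n,z_n)_n$ of $\clY$ with $\eta_n\in\clC([0,T];Y)$ and $z_n\in Z$. The coefficients $f_n(\sigma)$ of $\psi_\sigma$ belong to $\clF$. The expansion converges uniformly in $\sigma$, because $\{\psi_\sigma\mid\sigma\in\fkS\}$ is compact. Further,
\[
f_nN_{\sigma,t}^*(\eta_n,z_n)=\int_t^Tf_nS_\sigma(r-t)^*Q^*\eta_n(r)\,\rmd r+f_nS_\sigma(T-t)^*P^*z_n .
\]
By (S2), the Riemann sums of the integral converge in $\clC(\fkS;H)$. By Theorem~\ref{T:gains}, these sums and the last term belong to $\clK$. The claim follows since $\clK$ is a closed linear space.

(2) Let $S_\sigma(t)B=\rme^{\kappa t}S_{\sigma'}(t)B$, where we may assume $\kappa>0$, and let $Q1_{O_i}\ne0$. Given a feedback $K$, let $(\delta y_\sigma,\delta u_\sigma)$ be the difference of the closed-loop pairs for the initial states $1_{O_i}$ and $0$. Then $\delta u_\sigma=K^{[1]}\delta y_\sigma$ and
\[
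\delta y_\sigma(t)=S_\sigma(t)Be_i+\int_0^tS_\sigma(t-r)BK^{[1]}(r)\delta y_\sigma(r)\,\rmd r .
\]
Uniqueness for this equation gives $(\delta y_\sigma,\delta u_\sigma)=\rme^{\kappa t}(\delta y_{\sigma'},\delta u_{\sigma'})$.

Suppose that $\clR(K_n)\to0$ for a sequence of feedbacks. By~\eqref{eq:gap} and~\eqref{eq:ls}, the corresponding differences converge to the optimal pairs $(y_\sigma^0,u_\sigma^0)$ and $(y_{\sigma'}^0,u_{\sigma'}^0)$ for the data $g=0$ and $y_\circ=1_{O_i}$. These pairs are continuous in time, so
\begin{equation}\label{eq:scaled}
(y_\sigma^0(t),u_\sigma^0(t))=\rme^{\kappa t}(y_{\sigma'}^0(t),u_{\sigma'}^0(t))\qquad\text{for all }t\in[0,T].
\end{equation}
By~\eqref{eq:ls} with $\eta=N_{\sigma,0}1_{O_i}$, the $i$-th component of $u_\sigma^0(0)$ is $-2$ times the optimal cost, and likewise for $\sigma'$. By~\eqref{eq:scaled} at $t=0$, the two optimal costs are equal. On the other hand, inserting~\eqref{eq:scaled} into~\eqref{eq:cost} shows that the cost for $\sigma$ is strictly larger, because $\kappa>0$ and $Qy_{\sigma'}^0(0)\ne0$. This is a contradiction.
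\end{proof}

By~\eqref{eq:gap} and the variation of constants formula, the closed-loop state $y_{K,\sigma}$ in part~(1) and the optimal state $y_\sigma$ satisfy
\[
\|y_{K,\sigma}-y_\sigma\|_{\clC([0,T];H)}^2+\|u_{K,\sigma}-u_\sigma\|_{L^2(0,T)}^2\le C\varepsilon(1+\|y_\circ\|_H^2).
\]
Thus the state has no large transients in $H$, however large the gains are.

\subsection{Fixed initial state}
If the initial state is known when the feedback is designed, condition~\eqref{eq:N} can be replaced as follows.

\begin{theorem}\label{T:fixed}
Let Assumptions~\ref{A:coef} and~\ref{A:edge} hold. Let $y_\circ\in H$ be such that $S_\sigma(\cdot)y_\circ$ is determined by the impulse response. Then for every $\varepsilon>0$ there is a feedback~\eqref{eq:K}, independent of $\sigma$, with
\[
\clJ_\sigma(y_\circ;u_{K,\sigma})\le\clJ_\sigma(y_\circ;u_\sigma)+\varepsilon\qquad\text{for all }\sigma\in\fkS .
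\]
\end{theorem}

\begin{proof}
By~\eqref{eq:ls} with $t=0$ and $w=y_\circ$, the optimal input $u_\sigma(t)$ is continuous in $(\sigma,t)$, and for each $t$ its components belong to $\clF$. Let $L_\sigma(t)\bfy\coloneqq\langle\bfy,\bfe\rangle u_\sigma(t)$. By the first assertion of Theorem~\ref{T:gains}, Lemma~\ref{L:hold} applies to $L$. We conclude with~\eqref{eq:gap}.
\end{proof}

The hypothesis holds for every family if $y_\circ=0$. It holds for every $y_\circ$ if different parameters have different impulse responses. It also holds for every $y_\circ$ if each pair $(\clA_\sigma,B)$ is approximately controllable, since two semigroups with the same impulse response agree on all vectors $S_\sigma(r)1_{O_i}$.

\subsection{Infinite time horizon}
Let $\clV_\sigma(y_\circ)$ be the minimum of $\frac12\int_0^\infty(\|y\|_H^2+|u|^2)\,\rmd t$ subject to~\eqref{eq:sys}.

\begin{corollary}\label{C:infinite}
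Let Assumptions~\ref{A:coef} and~\ref{A:edge} and condition~\eqref{eq:N} hold, and let each pair $(\clA_\sigma,B)$ be exponentially stabilizable. For every $\varepsilon\in(0,1]$ there are $T>0$ and a $T$-periodic linear feedback $u=K^{[1]}(t)y$ such that, for all $\sigma\in\fkS$, $y_\circ\in H$, and $j\in\mathbb N$,
\[
\|y(jT)\|_H\le2^{-j}\|y_\circ\|_H\qquad\text{and}\qquad
\frac12\int_0^\infty\bigl(\|y\|_H^2+|u|^2\bigr)\rmd t\le\clV_\sigma(y_\circ)+\varepsilon\|y_\circ\|_H^2 .
\]
\end{corollary}

\begin{proof}
For a fixed bounded gain, the closed-loop semigroup at a positive time is norm continuous in $\sigma$, as in (S1). A gain which stabilizes one parameter therefore stabilizes a neighborhood of it, with uniform constants. By compactness, $\clV_\sigma(w)\le C_0\|w\|_H^2$ for all $\sigma$ and $w$.

Along an optimal trajectory, $v(t)\coloneqq\clV_\sigma(y(t))$ is the remaining cost, so $\dot v\le-\frac12\|y\|_H^2\le-v/(2C_0)$. The variation of constants formula gives $\|y(T)\|_H^2\le Cv(T-1)$ for $T\ge1$. Let $C_1\coloneqq4(C_0+1)$. We can then fix $T$ such that all optimal trajectories satisfy $C_1\|y(T)\|_H^2\le\frac\varepsilon2\|y_\circ\|_H^2$.

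We apply Theorem~\ref{T:main} with $g=0$, $Q=\Id$, $P=\sqrt{2C_1}\,\Id$, and tolerance $\varepsilon/2$. Replacing $y_\circ$ by $ry_\circ$, dividing by $r^2$, and letting $r\to\infty$, we see that the linear part $K^{[1]}$ alone achieves
\[
\frac12\int_0^T\bigl(\|y\|_H^2+|u|^2\bigr)\rmd t+C_1\|y(T)\|_H^2\le\clV_\sigma^\varepsilon(y_\circ)\coloneqq\clV_\sigma(y_\circ)+\varepsilon\|y_\circ\|_H^2\le\frac{C_1}4\|y_\circ\|_H^2 .
\]
Hence $\|y(T)\|_H\le\frac12\|y_\circ\|_H$, and the running cost on $(0,T)$ is at most $\clV_\sigma^\varepsilon(y_\circ)-\clV_\sigma^\varepsilon(y(T))$. We extend $K^{[1]}$ periodically and sum over the periods.
\end{proof}

\section{Examples}\label{S:examples}

The two test problems of~\cite{GKR24} behave in opposite ways.

\subsection{Oscillator}\label{sS:osc}
Here we consider~\eqref{eq:sys}--\eqref{eq:regret} with matrices $\clA_\sigma$ and $B$.

\begin{theorem}\label{T:finite}
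If $\dim H<\infty$, then $\inf_K\clR(K)=0$ if and only if the optimal feedback $K_\sigma$ does not depend on $\sigma$.
\end{theorem}

\begin{proof}
Sufficiency is clear. Let $\clR(K_n)\to0$ and fix $\sigma$. We regard $K_n(t)$ and $K_\sigma(t)$ as linear maps on $\bfH=H\times\bbR$, and denote by $\Phi_n$ and $\Phi$ the fundamental matrices of $\bfA_\sigma+BK_n(t)$ and $\bfA_\sigma+BK_\sigma(t)$. The vectors $(y_\circ,1)$ span $\bfH$, so~\eqref{eq:gap} gives $K_n\Phi_n\to K_\sigma\Phi$ in $L^2(0,T)$. By the variation of constants formula, $\Phi_n\to\Phi$ uniformly, and hence $\Phi_n^{-1}\to\Phi^{-1}$ uniformly. Thus $K_n\to K_\sigma$ in $L^2(0,T)$. Since $\sigma$ was arbitrary, all the $K_\sigma$ coincide.
\end{proof}

For the oscillator with uncertain damping in~\cite[Sect.~5.1]{GKR24} we have
\[
\clA_\sigma=\begin{bmatrix}0&1\\-1&-\sigma\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad P=\Id .
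\]
The optimal gain is $-B^*\Pi_\sigma(T-t)$, where $\Pi_\sigma$ solves the differential Riccati equation with $\Pi_\sigma(0)=\Id$. That equation gives $B^*\dot\Pi_\sigma(0)B=-2\sigma-1+\|QB\|^2$. So $\inf_K\clR(K)>0$ as soon as $\fkS$ has two elements.

\subsection{Convection-diffusion-reaction equation}
Condition~\eqref{eq:N} can be checked at one point.

\begin{corollary}\label{C:reaction}
Let Assumptions~\ref{A:coef} and~\ref{A:edge} hold. Suppose that $c_\sigma(x_*)$ is independent of $\sigma$ for some $i$ and some $x_*\in O_i\cap W_i$. Then~\eqref{eq:N} holds, and hence $\inf_K\clR(K)=0$.
\end{corollary}

\begin{proof}
For $\varphi\in\clC_c^\infty(O_i\cap W_i)$, the derivative of $\langle S_\sigma(t)1_{O_i},\varphi\rangle$ at $t=0$ is $\langle1_{O_i},\clA_\sigma^\top\varphi\rangle=-\int_Dc_\sigma\varphi\,\rmd x$. So $S_\sigma(t)B=\rme^{\kappa t}S_{\sigma'}(t)B$ implies $c_{\sigma'}-c_\sigma=\kappa$ on $O_i\cap W_i$. Evaluating at $x_*$, we find $\kappa=0$.
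\end{proof}

In~\cite[Sect.~5.2]{GKR24} the domain is $(0,1)$, the boundary conditions are of Neumann type, and the actuators are three separated intervals. Convection and reaction are given constants, and $a_\sigma=0.1\exp(\sum_{j=1}^{100}\sigma_j\psi_j)$ with trigonometric functions $\psi_j$. Corollary~\ref{C:reaction} applies on every compact set $\fkS\subset\bbR^{100}$. For the Gaussian parameters used there, one feedback is therefore within $\varepsilon(1+\|y_\circ\|_H^2)$ of the optimal cost with any prescribed probability smaller than one.

The basic family violating~\eqref{eq:N} is $\clA_\sigma=\clA+\sigma\Id$, with $\sigma$ in a compact subset of $\bbR$ having at least two elements. If $QB\ne0$, its regret cannot be made arbitrarily small. Its impulse responses are pairwise different, so by Theorem~\ref{T:fixed} the loss can still be made arbitrarily small for each fixed initial state.

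\subsection{Remarks}
The construction is not tied to quadratic costs. Suppose that an identity $S_\sigma(t)B=\rme^{\kappa t}S_{\sigma'}(t)B$, $t\ge0$, with $\kappa\in\bbR$, is possible only for $\sigma=\sigma'$. Then Theorem~\ref{T:gains} gives $\clK=\clC(\fkS;\bfH)$. By Lemma~\ref{L:hold}, the inputs of every affine feedback depending continuously on $(\sigma,t)$ can then be approximated by those of a feedback independent of $\sigma$.

Our results determine what is achievable with exact measurements of the state and without disturbances. They give no bound on the gains or on the number of switching times as $\varepsilon\to0$, and the operators $E_\xi$ strongly amplify measurement errors of high spatial frequency. Further, by Theorem~\ref{T:finite}, any fixed spatial discretization whose optimal feedbacks depend on $\sigma$ has a positive smallest regret. The rate at which the smallest regret decreases with the admissible size of the gains remains open.

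\begin{thebibliography}{99}

\bibitem{ABS16}
A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev.
Ensemble controllability by Lie algebraic methods.
arXiv:1603.07133, 2016.

\bibitem{Bettiol26}
P.~Bettiol, D.~Inoue, M.~G\'omez-Aedo, D.~Kalise, and R.~B. Vinter.
Averaged-cost control with shared feedback under model uncertainty.
arXiv:2611.19019, 2026.

\bibitem{Cui26}
L.~Cui and R.~D. Braatz.
LQR for systems with probabilistic parametric uncertainties: A gradient method.
arXiv:2603.26080, 2026.

\bibitem{Evans}
L.~C. Evans.
\emph{Partial Differential Equations}.
American Mathematical Society, 2nd edition, 2010.

\bibitem{GKK24}
P.~A. Guth, P.~Kritzer, and K.~Kunisch.
Quasi-Monte Carlo integration for feedback control under uncertainty.
arXiv:2409.15537, 2024.

\bibitem{GKR24}
P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues.
Tracking optimal feedback control under uncertain parameters.
\emph{Physica D}, 467:134245, 2024. arXiv:2402.00526.

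\bibitem{GKR25}
P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues.
Ensemble feedback stabilization of linear systems.
\emph{Appl. Math. Optim.}, 92(1):21, 2025. arXiv:2306.01079.

\bibitem{Kato}
T.~Kato.
\emph{Perturbation Theory for Linear Operators}.
Springer, 2nd edition, 1976.

\bibitem{KhanejaLi05}
N.~Khaneja and J.-S. Li.
Noncommuting vector fields, polynomial approximations and control of inhomogeneous quantum ensembles.
arXiv:quant-ph/0510012, 2005.

\bibitem{KPT85}
P.~P. Khargonekar, K.~Poolla, and A.~Tannenbaum.
Robust control of linear time-invariant plants using periodic compensation.
\emph{IEEE Trans. Automat. Control}, 30(11):1088--1096, 1985.

\bibitem{LuoMiller02}
L.~Luo and D.~E. Miller.
Near optimal LQR performance for uncertain first order systems.
In \emph{Proceedings of MTNS}, Notre Dame, 2002.

\bibitem{Miller06}
D.~E. Miller.
Near optimal LQR performance for a compact set of plants.
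\emph{IEEE Trans. Automat. Control}, 51(9):1423--1439, 2006.

\bibitem{MillerRossi01}
D.~E. Miller and M.~Rossi.
Simultaneous stabilization with near optimal LQR performance.
\emph{IEEE Trans. Automat. Control}, 46(10):1543--1555, 2001.

\bibitem{Shakouri26}
A.~Shakouri, M.~Heidema, and H.~J. van Waarde.
Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback.
arXiv:2608.19010, 2026.

\bibitem{Wits68}
H.~S. Witsenhausen.
A counterexample in stochastic optimum control.
\emph{SIAM J. Control}, 6(1):131--147, 1968.

\end{thebibliography}

\end{document}
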